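# Uniform Boundedness in the Duality Theorem of Linear Programming

Claude

*Autonomous unpublished manuscript*

Bratton's duality theorem[1] extends linear programming duality to ordered locally convex spaces under a closedness hypothesis (H). This hypothesis involves the data $a,b$ as well as the operator $T$, whereas for a finite matrix the theorem holds for all data at once. We determine the operators between reflexive Banach lattices for which that remains true: they are those for which both $T$ and $-T'$ satisfy Hoffman's inequality (§7).

The sufficiency of this inequality is known. Its necessity comes from a uniform boundedness principle (§3). Suppose that the constraints take values in a Banach lattice which, like its dual, has order continuous norm, and that the variable is either free in a Banach space or positive in a second such lattice. If every program whose maximum is attained has a multiplier, then every consistent bounded program has one of norm at most $c\|a\|$, with a single constant $c$ for all data. Among σ-Dedekind complete Banach lattices, the assumption on the norms is exactly what is needed for this principle to hold in every closed sublattice (§8).

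## §1 - The programs, and three properties of an operator

Throughout, $E$ is a real Banach space with a closed convex cone $P$, $F$ is a Banach lattice, and $T:E\to F$ is a bounded operator with adjoint $T'$. The case $P=E$ is that of a free variable. The cone of functionals nonnegative on $P$ is written $P^\oplus$. For $a\in E'$ and $b\in F$ put

$$K(b)=\{x\in P: Tx\le b\},\qquad K'(a)=\{y\in F'_+: T'y-a\in P^\oplus\}.$$

The programs are:

(I) maximize $\langle x,a\rangle$ on $K(b)$;

(II) minimize $\langle b,y\rangle$ on $K'(a)$;

(III) find a saddlepoint of $\langle x,a\rangle+\langle b-Tx,y\rangle$ on $P\times F'_+$.

On $K(b)\times K'(a)$ one has $\langle x,a\rangle\le\langle b,y\rangle$, and the pairs giving equality are the saddlepoints. When $K(b)\ne\emptyset$, a *multiplier* is a $y\in K'(a)$ with $\langle b,y\rangle=\sup_{K(b)}\langle x,a\rangle$.

Bratton's Theorem 1 says that, for nonempty $K(b)$, every $a$ bounded above on $K(b)$ has a multiplier if and only if the cone

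$$C(b)=\{(\lambda+\langle b,y\rangle,\ z-T'y):\lambda\ge0,\ z\in P^\oplus,\ y\ge0\}$$

is weak-* closed in $R\times E'$. His hypothesis (H) consists of this closedness and its counterpart for (II).

The *Hoffman constant*[2] $c(T)\in[0,\infty]$ is the least $c$ such that

$$\operatorname{dist}(x,K(b))\le c\,\|(Tx-b)^+\|\qquad\text{whenever }x\in P\text{ and }K(b)\neq\emptyset .$$

We shall compare three properties of $T$.

**(L)** For all $a$ and $b$, if (I) has a solution then (III) has one.

**(C)** For all $b$, the cone $C(b)$ is weak-* closed.

**(B)** $c(T)<\infty$.

For a single right-hand side, the three corresponding properties are known as the basic constraint qualification, the closed cone constraint qualification and the global error bound. Each has been characterized exactly.[3] At that level, existence of multipliers does not bound them; see Remark 1 of §8.

## §2 - What holds in every Banach lattice

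The two propositions of this section are versions of the known dual descriptions of error bounds.[4] We prove them in the form needed later.

**Prop. 1** - *The constant $c(T)$ is the least $c$ such that every $a$ bounded above on a nonempty $K(b)$ has a multiplier with $\|y\|\le c\|a\|$.*

Let $c=c(T)<\infty$, let $\sigma=\sup_{K(b)}\langle x,a\rangle$, and let $Y=\{y\ge0:\|y\|\le c\|a\|\}$. For $x\in P$,

$$\langle x,a\rangle-\sigma\le\|a\|\operatorname{dist}(x,K(b))\le\max_{y\in Y}\langle Tx-b,y\rangle .$$

Since $Y$ is convex and weak-* compact, the minimax theorem gives one $y\in Y$ with $\langle x,a-T'y\rangle+\langle b,y\rangle\le\sigma$ for all $x\in P$. This $y$ is a multiplier.

Conversely, suppose the multipliers can be so bounded, and let $x\in P$ be at distance $d>0$ from $K(b)$. Choose $a$ of norm one with $\langle x,a\rangle-\sup_{K(b)}a=d$, and a multiplier $y$ with $\|y\|\le c$. Then $d\le\langle Tx-b,y\rangle\le c\|(Tx-b)^+\|$. Q.E.D.

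Now let $P=E$. A *cycle* is a $w\ge0$ in $F'$ with $T'w=0$. An element $y\ge0$ is *acyclic* if it dominates no nonzero cycle. Every positive element below an acyclic one is acyclic. By Zorn's lemma and the weak-* compactness of $[0,y]$, each $y\ge0$ dominates a maximal cycle. Hence $y$ is the sum of a cycle and an acyclic element, which we call an *acyclic part* of $y$.

**Prop. 2** - *Let $P=E$. Then $c(T)$ is the least $c$ such that $\|y\|\le c\|T'y\|$ for all acyclic $y$. Moreover (B) implies (C).*

Let $c=c(T)<\infty$ and let $y$ be acyclic. Put $Y=\{v\ge0:T'v=T'y,\ \|v\|\le c\|T'y\|\}$. For each $b\ge0$, Prop. 1 supplies $v\in Y$ with $\langle b,v\rangle\le\langle b,y\rangle$. By (A3) of the appendix, some $v\in Y$ is $\le y$. Then $y-v$ is a cycle, so $y=v\in Y$.

Conversely, suppose the inequality holds for acyclic elements, and let $b\ge0$. In the definition of $C(b)$ we may take $y$ acyclic, at the price of increasing $\lambda$. The intersection of $C(b)$ with a closed ball is therefore a continuous image of a weak-* compact set. So $C(b)$ is weak-* closed, by the Krein–Šmulian theorem. Multipliers thus exist, and an acyclic part of a multiplier is a multiplier of norm at most $c\|a\|$. Translation in $x$ extends these conclusions to every $b\in TE+F_+$, that is, to every $b$ with $K(b)\neq\emptyset$. Hence $c(T)\le c$.

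It remains to prove $C(b)$ closed when $K(b)$ is empty. First, $TE+F_+$ is closed. Indeed, if $b_n$ belong to it and $\sum\|b_{n+1}-b_n\|<\infty$, then (B) lets us choose a Cauchy sequence $x_n\in K(b_n)$. Separating $b$ from $TE+F_+$ now gives a cycle $w$ with $\langle b,w\rangle<0$. Thus $C(b)=R\times(-T'F'_+)$, which is closed because $C(0)$ is. Q.E.D.

## §3 - The boundedness theorem

Call a Banach lattice *admissible* if its norm and the norm of its dual are order continuous. Every reflexive Banach lattice is admissible, and so is $c_0$.

**Theorem 1** - *Let $F$ be admissible. Suppose either that $P=E$, or that $E$ is an admissible lattice with positive cone $P$. Then (L), (C) and (B) are equivalent.*

Each of (B) and (C) implies (L), by Prop. 1 and by Bratton's Theorem 1 respectively. For the converse we make two reductions.

*Reduction to $P=E$.* When $P=E$, translating a solution of (I) to the origin shows that (L) is equivalent to the following.

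**(L')** If $s\in F_+$ and $\langle x,a\rangle\le0$ whenever $Tx\le s$, then $a=T'y$ for some $y\ge0$ with $\langle s,y\rangle=0$.

In the lattice case consider $Ux=(-x,Tx)$, with $x$ free. Its values lie in the admissible lattice $E\times F$, and $U'(z,y)=T'y-z$. Suppose $T$ has (L). Let $(s_1,s_2)\ge0$, and let $a\le0$ on $\{Ux\le(s_1,s_2)\}$. Then $s_1$ solves (I) for $b=s_2+Ts_1$. If $y$ is a multiplier and $z=T'y-a$, then $z\ge0$ and $\langle s_1,z\rangle+\langle s_2,y\rangle=0$. So $U$ has (L'). Properties (B) and (C) for $U$, applied to right-hand sides $(0,b)$, give (B) and (C) for $T$.

From here to the end of §6 we therefore assume $P=E$ and (L'). By Prop. 2, it suffices to exclude a sequence with

$$y_n\text{ acyclic},\qquad\|y_n\|=1,\qquad\|T'y_n\|\to0.\tag{1}$$

*Reduction to a lattice with a weak unit.* Given (1), put $y_0=\sum2^{-n}y_n$. The closed ideal $F_1=\{f:\langle|f|,y_0\rangle=0\}$ is a projection band; write $F=F_0\oplus F_1$. Take a maximal disjoint family of nonzero positive elements of $F_0$. The components of $y_0$ on the bands they generate are nonzero, disjoint and dominated by $y_0$. By order continuity of $F'$ the family is countable, so $F_0$ has a weak unit.

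The $y_n$ lie in $F_0'$ and satisfy (1) for $\pi T$, where $\pi$ is the projection on $F_0$. We check (L') for $\pi T$. Let $s\ge0$ in $F_0$, and let $a\le0$ on $\{\pi Tx\le s\}$. For $t\ge0$ in $F_1$, the set

$$Y_t=\{y\ge0:T'y=a,\ \langle s+t,y\rangle=0\}$$

is nonempty and weak-* closed. Any countable family $Y_{t_n}$ contains a common $Y_t$: take $t=\sum2^{-n}t_n/(1+\|t_n\|)$. Consequently the distances from $0$ to the sets $Y_t$ are bounded, and by compactness all the $Y_t$ have a common point. That point lies in $F_0'$ and is the required multiplier.

We may thus suppose that $F$ has a weak unit. By (A2), $F$ and $X=F'$ are then spaces of functions on a probability space $(\Omega,\mu)$. Both contain $L^\infty$, both obey dominated convergence in norm, and

$$\tfrac12\textstyle\int|y|\le\|y\|\le\|y\|_\infty\qquad(y\in X).$$

Sets are taken modulo null sets, and $\Omega_c$ is the atomless part of $\Omega$. We write $[y]$ for the support of $y$, $X(J)$ for the elements of $X$ supported in $J$, and $X_+(J)$ for the positive ones among them. Finally, $\Gamma(J)=T'X_+(J)$.

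In §4 we obtain the desired inequality on sets of small measure. In §5 we show that a fixed fraction of any cycle in $\Omega_c$ can be concentrated on such a set. In §6 these facts are combined to exclude (1).

## §4 - Sets of small measure

We shall use this consequence of (L'):

(2) *If $s\in F_+$, $v_k\ge0$, $T'v_k=a$ and $\langle s,v_k\rangle\to0$, then $a=T'y$ for some $y\ge0$ with $\langle s,y\rangle=0$.*

It holds because $Tx\le s$ gives $\langle x,a\rangle\le\langle s,v_k\rangle$.

**Lemma 1** - *Each $\Gamma(J)$ is weak-\* closed. If $J_1\supset J_2\supset\cdots$, then $\bigcap\Gamma(J_k)=\Gamma(\bigcap J_k)$.*

By (L'), $\Gamma(J)$ is the set of $a$ which are $\le0$ on $K(1_{\Omega\setminus J})$, so it is closed. Now let $a=T'v_k$ with $v_k\in X_+(J_k)$ for each $k$. Put

$$s=\sum_k\frac{2^{-k}}{1+\max_{m\le k}\int v_m}\,1_{\Omega\setminus J_k}.$$

Then $\langle s,v_m\rangle\le\sum_{k>m}2^{-k}\to0$, and $s>0$ outside $\bigcap J_k$. Apply (2). Q.E.D.

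**Lemma 2** - *Let $v\ge0$ and $\rho>0$. Suppose that every $y\in[0,v]$ with $T'y=T'v$ has norm $>\rho$. Then there are elements $\tilde v\in X_+([v])$, with $T'\tilde v$ arbitrarily close in norm to $T'v$, such that every $y\in X_+([\tilde v])$ with $T'y=T'\tilde v$ has norm $>\rho$.*

Put $J=[v]$, $a=T'v$ and $Y=\{y\in X_+(J):T'y=a,\ \|y\|\le\rho\}$. No element of $Y$ is $\le v$. By (A3) there is $b\ge0$ with $\langle b,y\rangle>\langle b,v\rangle$ for all $y\in Y$.

The closed convex set $Q=\{x:Tx\le b\text{ on }J\}$ contains $0$, and $a\le\langle b,v\rangle$ on $Q$. By (A4) there are $a_n\to a$ in norm, attaining their maxima on $Q$ at points $x_n$, with $\limsup\langle x_n,a_n\rangle\le\langle b,v\rangle$.

Apply (L') to $a_n$ and $s_n=(b-Tx_n)1_J+1_{\Omega\setminus J}$. We obtain $v_n\ge0$ with $T'v_n=a_n$, supported in $J\cap\{Tx_n=b\}$. Every $y\in X_+([v_n])$ with $T'y=a_n$ then satisfies $\langle b,y\rangle=\langle x_n,a_n\rangle$.

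Suppose that such a $y$ of norm $\le\rho$ existed for infinitely many $n$. A weak-* cluster point of these would be an element $y\in Y$ with $\langle b,y\rangle\le\langle b,v\rangle$, which is impossible. So $\tilde v=v_n$ serves for all large $n$. Q.E.D.

**Lemma 3** - *There are $\delta\in(0,1]$ and $h<\infty$ such that $\|u\|\le h\|T'u\|$ for every acyclic $u$ with $\mu[u]\le\delta$.*

The proof has three steps.[5]

*First step. There are $v_0\ge0$ and $\eta,\rho>0$ with the following property:*

(3) *If $v\ge0$, $\|T'v-T'v_0\|\le\eta$ and $\mu([v]\setminus[v_0])\le\eta$, then some $y\in[0,v]$ has $T'y=T'v$ and $\|y\|\le\rho$.*

Suppose not. Starting from $v_0=0$ and $\eta_0=1$, we construct $v_k,\eta_k$ as follows. The failure of (3) for the triple $(v_{k-1},\eta_{k-1}/4,k)$, followed by Lemma 2, gives $v_k\ge0$ with

$$\|T'v_k-T'v_{k-1}\|\le\eta_{k-1}/2,\qquad\mu([v_k]\setminus[v_{k-1}])\le\eta_{k-1}/2,$$

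and such that every $y\in X_+([v_k])$ with $T'y=T'v_k$ has norm $>k$. There is then $\eta_k\in(0,\eta_{k-1}/2]$ for which

$$y\ge0,\quad\|T'y-T'v_k\|\le\eta_k,\quad\mu([y]\setminus[v_k])\le\eta_k\quad\Longrightarrow\quad\|y\|>k.\tag{4}$$

Otherwise we could take a weak-* cluster point of counterexamples as $\eta_k\to0$. By (A2) it would be supported in $[v_k]$, contrary to the choice of $v_k$.

The $T'v_k$ converge to some $a$, with $\|a-T'v_k\|\le\eta_k$. The sets $J_k=\bigcup_{m\ge k}[v_m]$ decrease, and $\mu(J_k\setminus[v_k])\le\eta_k$. By Lemma 1, $a$ belongs to each $\Gamma(J_k)$, and hence $a=T'y$ with $y\in X_+(\bigcap J_k)$. Now (4) gives $\|y\|>k$ for every $k$, which is absurd.

This proves (3). It remains true when $v_0$ is replaced by an acyclic part, since the image is unchanged and the support can only shrink. So we take $v_0$ acyclic.

*Second step. There is $\delta\in(0,\min(\eta,1)]$ such that, whenever $z+z'$ is a cycle with $0\le z\le v_0$, $z'\ge0$ and $\mu[z']\le\delta$, one has $\|T'z'\|\le\eta/2$.*

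Otherwise there are such pairs $z_n,z'_n$ with $\mu[z'_n]\le2^{-n}$ and $\|T'z_n\|=\|T'z_n'\|>\eta/2$. Let $z$ be any weak-* cluster point of $(z_n)$. By Lemma 1, $-T'z$ belongs to $\Gamma(\bigcup_{n\ge k}[z'_n])$ for every $k$, and therefore is $0$. Thus $z$ is a cycle below $v_0$, so $z=0$. It follows that $\int z_n\to0$. Dominated convergence gives $\|z_n\|\to0$, a contradiction.

*Third step.* Let $u\ge0$ satisfy $\mu[u]\le\delta$ and $\|T'u\|\le\eta$. Apply (3) to $v=v_0+u$, obtaining $y$ and the cycle $w=v-y$. Put $u_1=w\wedge u$. Then $0\le w-u_1\le v_0$ and $0\le u-u_1\le y$. By the second step,

$$0\le u_1\le u,\qquad\|u-u_1\|\le\rho,\qquad\|T'u_1\|\le\eta/2 .$$

Repeat the argument with $2u_1$, and so on. We obtain $u=u_0\ge u_1\ge\cdots\ge0$ with $\|u_k-u_{k+1}\|\le2^{-k}\rho$ and $\|T'u_k\|\le2^{-k}\eta$. The limit is a cycle below $u$. If $u$ is acyclic the limit is $0$, so $\|u\|\le2\rho$. By homogeneity, $h=2\rho/\eta$ serves. Q.E.D.

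Fix these $\delta$ and $h$, and put $M=1+h\|T\|$.

**Corollary** - (a) *If $w$ is a cycle, $0\le r\le w$ and $\mu[w-r]\le\delta$, then there is a cycle $w'\le w-r$ with $\|w-w'\|\le M\|r\|$.*

(b) *Every acyclic $y$ satisfies $\|y\|\le h\|T'y\|+(M/\delta)\int y$.*

(c) *If $z$ and $w$ are cycles with $[z]\subset[w]$ and $\mu[z]\le\delta$, then $z$ is a norm limit of cycles $z_k\le z\wedge kw$.*

For (a), apply Lemma 3 to an acyclic part of $w-r$. For (b), put $t=\delta^{-1}\int y$ and apply Lemma 3 to $(y-t)^+$. This element has support of measure at most $\delta$ and lies within distance $t$ of $y$. For (c), apply (a) to $z$ and $r=(z-kw)^+$, which tends to $0$ in norm.

## §5 - The structure of the cycles

The support of a cycle will be called a *carrier*.

**Lemma 4** - *Let $J$ be a carrier. Then $\Gamma(J)=T'X(J)$. There is a constant $C_J$ such that each $a\in\Gamma(J)$ equals $T'y$ for some $y\in X_+(J)$ with $\|y\|\le C_J\|a\|$.*

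Let $J=[w]$ with $w$ a cycle, and let $y\in X_+(J)$. Then $-T'(y\wedge kw)=T'(kw-y\wedge kw)$ belongs to $\Gamma(J)$. Letting $k\to\infty$ gives $-T'y\in\Gamma(J)$. So $\Gamma(J)$ equals $T'X(J)$ and is a Banach space. The image of the unit ball of $X_+(J)$ is closed, convex and absorbing in this space. By Baire's theorem it is a neighborhood of $0$. Q.E.D.

**Lemma 5** - *Let $w$ be a nonzero cycle.*

(a) *If $[w]$ contains an atom, then it contains a nonnull carrier which is a finite union of atoms.*

(b) *If $[w]\subset\Omega_c$, then it contains nonnull carriers of arbitrarily small measure.*

The intersection $J$ of a decreasing sequence of carriers is a carrier. Indeed, Lemmas 4 and 1 give $y\in X_+(J)$ with $T'y=-T'1_J$, and $1_J+y$ is a cycle.

In case (a), fix an atom $j\subset[w]$ and consider the carriers between $j$ and $[w]$. In case (b), suppose the assertion false and consider all nonnull carriers in $[w]$. Either family is closed under decreasing sequences, and so has a minimal member $J=[w_0]$, with $w_0$ a cycle. Let $D=j$ in case (a), and let $D$ be any nonnull subset of $J$ in case (b). Then $J$ is the only carrier between $D$ and $J$.

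Let $N$ be the kernel of $T'$ in $X(J)$, and put $C=1+C_J\|T\|$. Applying Lemma 4 to $-T'u^+$ shows that each $u\in X(J)$ lies below a cycle in $N$ of norm at most $C\|u\|$. Fix $b\in F_+$ and define

$$p(u)=\inf\{\langle b,z\rangle:z\in N,\ z\ge u\}\qquad(u\in X(J)).$$

Then $p(u)\le C\|b\|\|u\|$. Also $p(u)>-\infty$, since $z\ge u$ and $z'\ge-u$ imply $\langle b,z+z'\rangle\ge0$. So $p$ is a finite sublinear functional.

Put $u_0=w_01_D$. The Hahn–Banach theorem gives a linear functional $s\le p$ with $s(u_0)=p(u_0)$. It is positive, has norm at most $C\|b\|$, and agrees with $b$ on $N$. By (A2) it is given by a function on $J$, also written $s$.

Choose $z_k\in N$ with $z_k\ge u_0$ and $\langle b,z_k\rangle\to p(u_0)$. Then $\int s(z_k-u_0)\to0$. Apply (2) to the elements $z_k-u_0$ and to the function equal to $s\wedge1$ on $J$ and to $1$ elsewhere. We obtain $y\in X_+(J)$, vanishing where $s>0$, such that $u_0+y$ is a cycle. The support of this cycle must be $J$. Hence $s=0$ on $J\setminus D$, and

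$$\langle b,z\rangle=\textstyle\int_Dsz\qquad\text{for all }z\in N.\tag{5}$$

In case (b), take $b=1$ and $z=w_0$. Then $\int w_0\le C\|1\|_F\,\|w_01_D\|$ for every nonnull $D\subset J$. This fails when $\mu(D)$ is small, which proves (b).

In case (a), (5) is available for every $b\ge0$. So an element of $N$ vanishing on $j$ is zero, and $N$ is the line through $w_0$. If $G\subset J$ is nonnull, a multiple of $w_0$ above $w_01_G$ is at least $w_0$. Hence $\|w_0\|\le C\|w_01_G\|$. The numbers $\mu(G)$ are therefore bounded away from zero, and $J$ is a finite union of atoms. Q.E.D.

Put $B=3M/\delta$. Call a cycle $z$ *flat* if $\mu[z]\le\delta$ and $\|z\|\le B\int z$.

**Lemma 6** - *Every cycle $w$ supported in $\Omega_c$ can be written $w=w_*+\sum_{l\ge1}w_l$, where the $w_l$ are flat cycles and $w_*$ is a cycle with $\mu[w_*]\le\delta$.*

We use exhaustion. Given a class of cycles containing $0$, subtract members of the class from $w$ one after another, each having at least half the largest integral then available. The series converges in norm, and the remainder is a cycle dominating no nonzero member of the class. So it suffices to show that, if $\mu[w]>\delta$, then $w$ dominates a nonzero flat cycle.

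By Lemma 5(b) and part (c) of the Corollary, every nonzero cycle in $\Omega_c$ dominates a nonzero cycle whose support has measure at most $\delta/2$. By exhaustion, $w$ is a sum of such cycles. Some partial sum has a support $J$ with $\delta/2\le\mu(J)\le\delta$.

By Lemma 4 there is $y\in X_+(J)$ with $T'y=-T'1_J$. We may take $y$ acyclic, and then $\|y\|\le h\|T\|$ by Lemma 3. The cycle $z=1_J+y$ satisfies $\|z\|\le M<B\int z$. For large $k$, the cycles $z_k$ of Corollary (c) are therefore nonzero and flat, and $z_k/k\le w$. Q.E.D.

For nonzero $w\ge0$ put

$$\psi(w)=\Big(\int w\Big)^{-1/2}\int\sqrt w\ \in(0,1].$$

This number is unchanged by scaling, and it is small when the mass of $w$ is concentrated on a small set.

**Lemma 7** - *For each $\varepsilon\in(0,1]$ there is $\kappa>0$ with the following property. Every nonzero cycle $w$ supported in $\Omega_c$ dominates a cycle $w'$ such that $\int w'\ge\kappa\int w$ and either $\mu[w']\le\delta$ or $\psi(w')\le\varepsilon$.*

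We shall find $\gamma\in(0,1)$, independent of $w$, for which the following holds:

(6) *If $\int w=1$ and $\psi(w)>\varepsilon$, then $w$ dominates a cycle $w'$ with $\int w'\ge\gamma$ and either $\mu[w']\le\delta$ or $\psi(w')\le\psi(w)-\gamma$.*

Repeated application of (6) stops within $1+1/\gamma$ steps, and proves the lemma with $\kappa=\gamma^{1+1/\gamma}$.

*Choice of constants.* Put $\beta=\varepsilon^2/32$. By order continuity of $F$, choose $\Lambda$ so large that $B\|1_D\|_F\le\beta$ whenever $\mu(D)\le1/\Lambda$. By order continuity of $X$, partition $\Omega_c$ into finitely many cells, say $m$, each cell $D$ satisfying $\|1_D\|_X\le1/(8M\Lambda)$. Put

$$\gamma=\min\{\beta,\ \varepsilon/(60m),\ 3\varepsilon^2/(16m^2)\}.$$

*Choice of a cell.* Decompose $w$ as in Lemma 6. If $\int w_*\ge\beta$, take $w'=w_*$. Suppose then that $\int w_*<\beta$. Write $w_l=f_l+g_l$, where $g_l$ is the restriction of $w_l$ to the set $\{w_l>\Lambda\int w_l\}$. This set has measure at most $1/\Lambda$, so flatness gives $\int g_l\le\beta\int w_l$. Thus $g=w_*+\sum g_l$ has integral at most $2\beta$.

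Let $G=\{g\le w/4\}$. Outside $G$ the integral of $w$ is at most $8\beta=\varepsilon^2/4$, so that of $\sqrt w$ is at most $\varepsilon/2$. Since $\int\sqrt w>\varepsilon$, some cell $D$ satisfies

$$\int_{D\cap G}\sqrt w\ge\frac{\varepsilon}{2m}.\tag{7}$$

*Splitting of $w$.* By Corollary (a) there are cycles $w_l'\le w_l-f_l1_D$ with

$$\int(w_l-w'_l)\le2M\|f_l1_D\|\le2M\Lambda\|1_D\|_X\int w_l\le\frac14\int w_l .$$

Both $u=\sum w'_l$ and $v=w-u$ are cycles below $w$. Put $\alpha=\int u$, so that $\alpha\ge\frac34(1-\beta)>\frac12$. On $D\cap G$ we have $u\le g\le w/4$. By (7) and the Schwarz inequality,

$$1-\alpha=\int v\ge\frac34\Big(\frac\varepsilon{2m}\Big)^2\ge\gamma .$$

Write $\alpha=\sin^2\theta$ and $u=w\sin^2\varphi$, with $\theta$ and $\varphi$ in $[0,\pi/2]$. Then

$$\alpha\psi(u)+(1-\alpha)\psi(v)=\int\Big(\sqrt{\alpha u}+\sqrt{(1-\alpha)v}\Big)=\int\sqrt w\,\cos(\theta-\varphi).$$

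We have $\theta\ge\pi/4$, while $\varphi\le\pi/6$ on $D\cap G\cap[w]$. There the cosine is at most $\cos(\pi/12)<29/30$. By (7), the right side is at most $\psi(w)-\varepsilon/(60m)$. One of $u,v$ therefore serves as $w'$ in (6). Q.E.D.

## §6 - End of the proof of Theorem 1

Let $(y_n)$ satisfy (1). A countable union of carriers is a carrier, so there is a largest carrier $J$ in $\Omega_c$, possibly null. Write $y_n=y_n'+y_n''$, where $y'_n=y_n1_J$.

*The integrals $\int y''_n$ tend to $0$.* No $[y_n]$ contains a nonnull carrier made of finitely many atoms, for $y_n$ would dominate a multiple of the corresponding cycle. Let $w$ be a weak-* cluster point of $(y_n)$; it is a cycle. If $[w]$ contained an atom, then by Lemma 5(a) it would contain such a finite carrier, and so would some $[y_n]$. Hence $[w]\subset\Omega_c$, and so $[w]\subset J$. Since this holds for every cluster point, $\int y''_n\to0$.

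*The norms $\|y''_n\|$ tend to $0$.* Let $T_0$ be the restriction of $T$ to $E_0=\{x:Tx=0\text{ on }J\}$.

We check that $T_0$ has (L'). Let $s\ge0$, let $a_0\in E_0'$ be $\le0$ on $\{T_0x\le s\}$, and extend $a_0$ to $a\in E'$. If $x\in E$ and $Tx\le s1_{\Omega\setminus J}$, then pairing $Tx$ with a cycle of support $J$ shows that $x\in E_0$. Hence $\langle x,a\rangle\le0$. By (L'), $a=T'y$ with $y\ge0$ and $\langle s1_{\Omega\setminus J},y\rangle=0$. Then $y1_{\Omega\setminus J}$ is the multiplier required for $a_0$.

Next, $y''_n$ is acyclic for $T_0$. By Lemmas 1 and 4, the annihilator of $E_0$ is the subspace $\Gamma(J)$. So if $0\le z\le y''_n$ and $T_0'z=0$, there is $z'\in X_+(J)$ such that $z+z'$ is a cycle for $T$. Every atom in its support lies in $[y_n]$. By Lemma 5(a) and the preceding paragraph on integrals, there can be no such atom. The maximality of $J$ then gives $z=0$.

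Finally, $T_0'y''_n=T_0'y_n\to0$. Corollary (b), applied to $T_0$ with its own constants, gives $\|y''_n\|\to0$.

*The integrals $\int y'_n$ tend to $0$.* We now have $T'y'_n\to0$ and $\|y_n'\|\to1$. Lemma 4 gives $z_n\in X_+(J)$ with $\|z_n\|\to0$ such that $w_n=y'_n+z_n$ is a cycle. Put $\tau=1/(4M)$ and apply Lemma 7 with $\varepsilon=\delta\sqrt\tau$. For large $n$ we obtain cycles $w'_n\le w_n$ whose integrals $t_n$ are at least $\kappa\int w_n$.

In either alternative of that lemma, $\mu\{w'_n>\tau t_n\}\le\delta$. In the second alternative this is Markov's inequality for $\sqrt{w'_n}$. Put $r_n=w'_n\wedge(z_n+\tau t_n)$. Then

$$w'_n-r_n=(w'_n-z_n-\tau t_n)^+\le y'_n ,$$

so $w_n'-r_n$ is acyclic, and its support has measure at most $\delta$. The cycle furnished by Corollary (a) must be zero. Therefore

$$t_n\le2\|w'_n\|\le2M\|r_n\|\le2M\|z_n\|+t_n/2 .$$

Thus $t_n\to0$, and $\int y'_n\le t_n/\kappa\to0$.

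We have shown that $\int y_n\to0$. Corollary (b) now gives $\|y_n\|\to0$, contrary to (1). Q.E.D.

## §7 - The duality theorem for all data

When $E$ and $F$ are reflexive lattices, (II) is the program (I) belonging to the operator $-T':F'\to E'$, with objective $-b$ and right-hand side $-a$. The second half of (H) is the closedness condition of §1 for this program.

**Theorem 2 (Duality theorem)** - *Let $E$ and $F$ be reflexive Banach lattices, let $P=E_+$, and let $T:E\to F$ be bounded. The following are equivalent.*

(a) *For all $a$ and $b$, solvability of one of (I), (II), (III) implies solvability of the other two.*

(b) *Hypothesis (H) holds for all $a$ and $b$.*

(c) *Both $c(T)$ and $c(-T')$ are finite.*

*When these conditions hold, one has for all $a$ and $b$:*

(i) *$\sup_{K(b)}\langle x,a\rangle=\inf_{K'(a)}\langle b,y\rangle$, unless both sets are empty.*

(ii) *If neither set is empty, there is a saddlepoint $(x,y)$ with*

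$$\|x\|\le c(-T')\,\|b\|,\qquad\|y\|\le c(T)\,\|a\| .$$

*Neither constant in (ii) can be lowered.*

The equivalence is Theorem 1 applied to $T$ and to $-T'$. The remaining assertions are Prop. 1 applied to the same two operators. Q.E.D.

For infinite matrices, the validity of the duality theorem for all data is thus decided by finite subsystems.

**Corollary 1** - *Let $T:\ell_p\to\ell_r$ be bounded, with $1<p,r<\infty$ and the usual positive cones. Let $(g_i)$ list the rows of $T$ and the negatives of the unit vectors of $E'$. Then $T$ has (L) if and only if there is $C$ such that*

$$\|\lambda\|_{E'\times F'}\le C\,\Big\|\sum\lambda_ig_i\Big\|$$

*for every finitely supported $\lambda\ge0$ whose support indexes a linearly independent family.*

With $U$ as in §3, we have $U'\lambda=\sum\lambda_ig_i$, and (L) for $T$ is equivalent to $c(U)<\infty$. The $\lambda$ in the statement are acyclic, so Prop. 2 gives necessity.

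For sufficiency, let $\lambda$ be acyclic with finite support. The nonnegative vectors supported in $[\lambda]$ with the same image form a polytope, and its vertices have linearly independent supports. The inequality therefore holds for $\lambda$ by convexity. It passes to all acyclic elements by truncation, and Prop. 2 applies. Q.E.D.

**Corollary 2** - *Let $T=(t_{ij})$ be a nonnegative matrix, bounded on $\ell_p$, with $1<p<\infty$. The conditions of Theorem 2 hold if and only if the nonzero entries of $T$ are bounded away from zero.*

If $t_{ij}>0$, take $b=Te_j-t_{ij}e_i\ge0$. Every point of $K(b)$ has $j$-th coordinate $0$. Testing Hoffman's inequality at $e_j$ gives $1\le c(T)\,t_{ij}$.

Conversely, let the nonzero entries be at least $\theta>0$. Since $T$ is bounded, there is $m$ such that each row and each column has at most $m$ of them.

If $K(b)\ne\emptyset$, then $b\ge0$. Given $x\ge0$, put $r=(Tx-b)^+$ and

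$$\tilde x_j=\big(x_j-\theta^{-1}\max\{r_i:t_{ij}>0\}\big)^+ ,$$

an empty maximum being $0$. In row $i$, either all the variables that occur have become $0$, or one of them has dropped by at least $r_i/\theta$. So $\tilde x\in K(b)$, and $c(T)\le m^{1/p}/\theta$.

If $K'(a)\ne\emptyset$ and $y\ge0$, put $r=(a-T'y)^+$. For each $j$ with $r_j>0$, column $j$ is nonzero. Choose $i$ with $t_{ij}>0$ and add $r_j/\theta$ to $y_i$. The result lies in $K'(a)$, and each $i$ is used at most $m$ times. Hölder's inequality gives $c(-T')\le m^{1/p}/\theta$. Q.E.D.

## §8 - The hypothesis on the lattice

Say that *the boundedness principle holds in $F$* if (L) implies (B) for every Banach space $E$, with $P=E$, and every bounded $T:E\to F$.

**Theorem 3** - (a) *Let $L^p(\nu)$ be infinite-dimensional, with $\nu$ σ-finite and $1\le p\le\infty$. The principle holds in $L^p(\nu)$ if and only if $1<p<\infty$. It fails in $C[0,1]$.*

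(b) *Let $F$ be a σ-Dedekind complete Banach lattice. The principle holds in every closed sublattice of $F$ if and only if $F$ is admissible.*

The negative assertions rest on three lemmas.

**Lemma 8** - *The principle fails in every infinite-dimensional $L^1(\nu)$ with $\nu$ σ-finite.*

Choose a function $t$ with $0<t<1$, essential infimum $0$ and essential supremum $1$. Let $E$ be the kernel of the map $q(f)=(\int f,\int tf)$, and let $T$ be the inclusion. Then $T'$ is the quotient map of $L^\infty$ by the span of $1$ and $t$.

Every class contains a positive function, so (L') holds for $s=0$. The nonzero positive functions are mapped by $q$ onto the open wedge $\{(\alpha,\beta):0<\beta<\alpha\}$. Hence every nonzero $s\ge0$ is interior to $TE+F_+$, and (L') holds for it by (A5).

A nonzero cycle is positive almost everywhere. So $y=(t-\varepsilon)^+$ is acyclic, while $\|y\|=1-\varepsilon$ and $\|T'y\|\le\varepsilon$. By Prop. 2, $c(T)=\infty$. Q.E.D.

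**Lemma 9** - *If a nonempty compact Hausdorff space $Z$ has two disjoint countable dense subsets, the principle fails in $C(Z)\times C(Z)$.*

Both subsets are infinite. Let $\varphi_1,\varphi_2$ be positive measures of mass $1/4$, concentrated on the respective subsets and charging each of their points. Put $\varphi=\varphi_1-\varphi_2$, $E=C(Z)$, and

$$Tx=\big(x+\varphi(x)1,\ -x+\varphi(x)1\big).$$

Then $T'(y_1,y_2)=y_1-y_2+t\varphi$, where $t=y_1(Z)+y_2(Z)$.

Given $a$, put $t=2\|a\|$, so that $\|a-t\varphi\|\le t$. Add one positive measure to both $(a-t\varphi)^+$ and $(a-t\varphi)^-$ so as to make their total mass $t$. This represents $a$ as $T'y$ with $y\ge0$. So (L') holds for $s=0$.

Let $s=(s_1,s_2)\ge0$ be nonzero. Since $\varphi^+$ and $\varphi^-$ both have full support, there is $x$ with $-s_2\le x\le s_1$ and $\varphi(x)<0$. Then $s-Tx$ is interior to $F_+$, and (A5) applies. Thus $T$ has (L).

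A nonzero cycle has $y_1\ge t\varphi_2$ with $t>0$. So every finitely supported $y\ge0$ is acyclic. Let $\varphi_i^n\to\varphi_i$ be finite truncations, and put $y^n=(\varphi_2^n+\lambda_n,\ \varphi_1^n+\lambda_n)$, where $\lambda_n$ is a point mass making the total mass $1$. Then $T'y^n\to0$, so $c(T)=\infty$. Q.E.D.

**Lemma 10** - *Let $\pi:F\to G$ be a surjective lattice homomorphism of Banach lattices. If the principle fails in $G$, it fails in $F$.*

Let $T:E\to G$ have (L) but not (B). Put $\tilde E=\{(x,f):\pi f=Tx\}$ and $\tilde T(x,f)=f$, and let $I$ be the kernel of $\pi$.

A positive functional below $\pi'y$ vanishes on $I$, and so comes from $G'$. Hence $\pi'$ carries acyclic elements for $T$ to acyclic elements for $\tilde T$. Since $\pi'$ is bounded below and $\langle\tilde T(x,f),\pi'y\rangle=\langle x,T'y\rangle$, Prop. 2 shows that $\tilde T$ fails (B).

To verify (L'), let $s\ge0$ and suppose that $\langle x,a\rangle+\langle f,y\rangle\le0$ for all $(x,f)\in\tilde E$ with $f\le s$. Taking $x=0$, we see that $y$ is positive on $I$ and zero on $I\cap[0,s]$. The formula

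$$\langle f,y_I\rangle=\sup\{\langle g,y\rangle:g\in I\cap[0,f]\}\qquad(f\ge0)$$

defines a positive functional which agrees with $y$ on $I$, and $\langle s,y_I\rangle=0$. The difference $y-y_I$ factors through $\pi$ and can be absorbed into $a$. So we may suppose $y=y_I$.

If $Tx\le\pi s$, choose $f\le s$ with $\pi f=Tx$. Apply the hypothesis to $(x,f+g)$, and take the supremum over $g\in I\cap[0,s-f]$. This gives $\langle x,a\rangle\le-\langle s,y_I\rangle=0$. By (L') for $T$, we have $a=T'v$ with $v\ge0$ and $\langle\pi s,v\rangle=0$. Then $y_I+\pi'v$ is the required multiplier. Q.E.D.

We can now prove Theorem 3. In (a), the case $1<p<\infty$ is Theorem 1 and the case $p=1$ is Lemma 8. Restriction to two disjoint closed intervals maps $C[0,1]$ onto $C[0,1]\times C[0,1]$, so Lemmas 9 and 10 dispose of $C[0,1]$.

For $p=\infty$, take the space $Z$ of (A6). Choose one preimage of each point of two disjoint countable dense subsets of $[0,1]$. By irreducibility, this gives two disjoint countable dense subsets of $Z$. In particular $\beta\mathbb N$ maps continuously onto $Z$, and a right inverse embeds $Z$ in $\beta\mathbb N$. So $\ell_\infty\cong C(\beta\mathbb N)\times C(\beta\mathbb N)$ maps onto $C(Z)\times C(Z)$ by restriction. An infinite-dimensional $L^\infty(\nu)$ in turn maps onto $\ell_\infty$: choose a character on each of infinitely many disjoint nonnull sets. These maps are lattice homomorphisms, so Lemmas 9 and 10 complete (a).

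For (b), closed sublattices of an admissible lattice are admissible by (A1), and Theorem 1 applies to them. A σ-Dedekind complete lattice which is not admissible has, again by (A1), a closed sublattice isomorphic to $\ell_1$ or to $\ell_\infty$. The principle fails there by (a). Q.E.D.

**Remarks** - 1. Theorem 1 needs the right-hand side to vary. Let $T:R^3\to\ell_2$ have the rows $(1,0,0)$ and $2^{-n}(1,1/n,1/n^2)$ for $n\ge1$, with $x$ free. Then $T'F'_+$ is the cone over a compact convex set, so $C(0)$ is closed. Yet for $b=0$ and $a=(1,1/n,1/n^2)$, the only multiplier is $2^ne_n$.

2. It also needs the lattice order, even in finite dimension. Order the symmetric $2\times2$ matrices by semidefiniteness, and let $Tx=x\,e_1e_1^{\mathsf T}$ with $x\in R$ free. Property (L') holds by (A5) if $s_{22}>0$, and with $y=a\,e_1e_1^{\mathsf T}$ if $s_{22}=0$. For $a=1$ and $b=(1,\beta)(1,\beta)^{\mathsf T}$ with $\beta\ne0$, the only multiplier is $(1,-1/\beta)(1,-1/\beta)^{\mathsf T}$. This is unbounded as $\beta\to0$.

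**Question:** Theorem 3(b) concerns a lattice together with all its closed sublattices. In which individual lattices does the principle hold? The results above do not decide this for the Lorentz space $\ell_{2,1}$ or for the space of convergent sequences.

## § Appendix - Standard facts on Banach lattices and convexity

**(A1)**[6] A Banach lattice has order continuous norm if and only if its order bounded disjoint sequences tend to $0$ in norm. This property passes to closed sublattices, holds in reflexive lattices, and makes every closed ideal a projection band. A σ-Dedekind complete Banach lattice has it if and only if it has no closed sublattice isomorphic to $\ell_\infty$. The dual $F'$ has it if and only if $F$ has no closed sublattice isomorphic to $\ell_1$. The isomorphisms here are lattice isomorphisms.

**(A2)**[7] An order continuous Banach lattice $F$ with a weak unit is lattice isometric to an ideal of $L^1(\mu)$ containing $L^\infty(\mu)$, for some probability measure $\mu$, with $\|f\|_1\le\|f\|\le2\|f\|_\infty$. The continuous functionals on an order continuous function lattice are given by integration against measurable functions. In such a lattice, a dominated sequence converging in measure converges in norm. In particular $\|f1_D\|\to0$ as $\mu(D)\to0$.

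It follows that, if $(y_n)$ is bounded in $F'$ and $\mu([y_n]\setminus J)\to0$, then every weak-* cluster point of $(y_n)$ is supported in $J$.

**(A3)** Let $Y\subset F'$ be convex and weak-* compact, and suppose that no element of $Y$ is $\le v$. Then there is $b\in F_+$ with $\langle b,y\rangle>\langle b,v\rangle$ for all $y\in Y$. To see this, separate $Y$ from the weak-* closed convex set $v-F'_+$.

**(A4)**[8] Let $Q$ be a nonempty closed convex subset of a Banach space, and let $\sigma=\sup_Qa<\infty$. For each $\gamma>0$ there is $a_1$, with $\|a_1-a\|\le\gamma$, which attains on $Q$ a maximum not exceeding $\sigma+2\gamma$.

Indeed, choose $x_0\in Q$ with $\langle x_0,a\rangle>\sigma-\gamma$, and put $\varepsilon=\gamma/(1+\|x_0\|)$. Ekeland's principle gives $x_1\in Q$ with $\varepsilon\|x_1-x_0\|\le\gamma$ which maximizes $\langle x,a\rangle-\varepsilon\|x-x_1\|$ on $Q$. By the sum rule for subdifferentials, some $a_1$ within $\varepsilon$ of $a$ is maximized on $Q$ at $x_1$. Finally $\langle x_1,a_1\rangle\le\sigma+\varepsilon\|x_1\|\le\sigma+2\gamma$.

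**(A5)**[9] Let $E$ and $F$ be Banach spaces, with $P=E$ and $F$ ordered by a closed convex cone $F_+$. If $b$ is interior to $TE+F_+$, then every $a$ bounded above on $K(b)$ has a multiplier.

**(A6)**[10] There is a compact Hausdorff space $Z$ with the following two properties. It admits a continuous map onto $[0,1]$ which is irreducible, meaning that no proper closed subset maps onto $[0,1]$. Every continuous map of a compact Hausdorff space onto $Z$ has a continuous right inverse.

## Footnotes

(1) D. Bratton, *The duality theorem in linear programming*, Cowles Commission Discussion Paper, Mathematics No. 427 (1955), Theorems 1 and 2. Bratton credits the underlying result to L. Hurwicz. See also K. S. Kretschmer, *Programmes in paired spaces*, Canad. J. Math. 13 (1961).

(2) A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards 49 (1952), proved that the constant is finite for finite matrices.

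(3) For the two qualifications, see R. I. Boţ and G. Wanka, *An alternative formulation for a new closed cone constraint qualification* (2006), which builds on work of Jeyakumar, Dinh and Lee; C. Li, K. F. Ng and T. K. Pong, *Constraint qualifications for convex inequality systems with applications in constrained optimization* (2008); and R. I. Boţ, S.-M. Grad and G. Wanka, *New regularity conditions for strong and total Fenchel–Lagrange duality in infinite dimensional spaces* (2008). For a fixed objective and a varying right-hand side, P. D. Khanh, V. V. H. Khoa and T. H. Mo, arXiv:2601.10390, characterize strong duality by a condition of closedness type. H. H. Bauschke, J. M. Borwein and P. Tseng, J. Convex Anal. 7 (2000), showed that for fixed convex cones the existence of multipliers (the strong CHIP) does not imply an error bound. I do not know of a published statement of the implication from (L) to (B) in Theorem 1.

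(4) See J. V. Burke and P. Tseng, *A unified analysis of Hoffman's bound via Fenchel duality*, SIAM J. Optim. 6 (1996), and R. I. Boţ and E. R. Csetnek, arXiv:1007.1776. The expression of a Hoffman constant through linearly independent rows, used in Corollary 1 of §7, is classical for finite systems. J. Peña, J. Vera and L. F. Zuluaga, arXiv:1905.02894, give its history. J. Camacho, M. J. Cánovas and J. Parra, arXiv:2107.10000, compute the constant for semi-infinite systems.

(5) The first step is a gliding hump argument, and the third is the iteration from Banach's open mapping theorem. In Lemma 7, the separation of bounded parts from peaks follows Kadec and Pełczyński, and the iteration on $\psi$ is modeled on the energy increment arguments of combinatorics.

(6) P. Meyer-Nieberg, *Banach Lattices*, Springer (1991), §2.4.

(7) J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer (1979), Theorem 1.b.14 and the discussion of Köthe function spaces in §1.b.

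(8) This is a form of the Bishop–Phelps theorem. For the variational principle, see I. Ekeland, J. Math. Anal. Appl. 47 (1974).

(9) S. M. Robinson, *Regularity and stability for convex multivalued functions*, Math. Oper. Res. 1 (1976); J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer (2000), §2.5.

(10) A. M. Gleason, *Projective topological spaces*, Illinois J. Math. 2 (1958).
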